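\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\dmin}{d_{\mathrm{min}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Doubly Transitive Linear Codes Have a Polynomial Gap to Capacity on Symmetric Partial-Erasure Channels under Symbol-MAP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes with a doubly transitive symmetry group achieve capacity on erasure channels, but the symmetry argument only bounds the gap to capacity by $O(1/\log N)$ at blocklength $N$. We show that symmetry alone gives a gap $N^{-\gamma}$, with $\gamma>0$, once erasures can be partial. The channels in question output a list of equally likely candidates that contains the transmitted symbol. Given the size of the list, all wrong symbols are equally likely to appear, and with positive probability the list is neither a singleton nor the whole alphabet.

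The result holds under symbol-MAP decoding for every doubly transitive linear code of constant rate over any fixed field with at least three elements. For extended primitive narrow-sense BCH codes it also holds under block-MAP decoding. It implies a polynomial gap under bit-MAP decoding on the binary erasure channel for almost every binary image of such a code over $\F_4$. For binary codes, the underlying estimate replaces the factor $2^{o(N)}$ in Samorodnitsky's weight-enumerator bound by $2^{N^{1-\gamma}}$. Our exponent is small, and the plain erasure channel is not covered. The proof deforms the channel at constant capacity and applies a maximum principle.
\end{abstract}

\section{Introduction}

\subsection{Overview}
Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu, and Urbanke~\cite{KKMPSU} proved that double transitivity suffices for a linear code to achieve capacity on an erasure channel. Their proof combines the area theorem with the sharp threshold theorem of Friedgut and Kalai~\cite{FK}. The latter gives a transition of width $O(1/\log N)$, which is best possible for general symmetric monotone events. The resulting guarantee requires a blocklength exponential in $1/\varepsilon$ to operate within $\varepsilon$ of capacity. For random codes a polynomial blocklength is enough.

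This article asks whether symmetry by itself can give a polynomial blocklength. We show that it can on channels that sometimes erase only part of a symbol. A ternary channel that rules out one of the two wrong symbols is an example. So is a packet link that delivers a random number of random linear combinations of the bits in a packet. Definition~\ref{def:channel} describes the class precisely.

\begin{theorem*}
Fix a symmetric partial-erasure channel on $\F_Q$ with capacity $\Cp$. There is a $\gamma>0$ such that every doubly transitive linear code over $\F_Q$ of length $N$ and rate
\[
 \Cp/2\le R\le \Cp-N^{-\gamma}
\]
has symbol error probability $O(N^{-\gamma})$ and block error probability $O(N^{1-\gamma}/\dmin)$ under MAP decoding.
\end{theorem*}

Here $\dmin$ is the minimum distance. Any fixed positive probability of a partial erasure is enough, and the alphabet may have as few as three symbols. We use no recursive structure of the code and no classification of doubly transitive groups. The theorem therefore covers BCH codes and quadratic-residue codes. It does not settle the same question for the plain erasure channel; see Section~\ref{sec:discussion}.

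\subsection{The Gap to Capacity of Symmetric Codes}
Tillich and Z\'emor~\cite{TZ} showed that the block error probability of a code with large minimum distance has a narrow transition. Their method does not locate the transition. Even for Reed--Muller codes, a polynomial gap on the binary erasure channel (BEC) was obtained only recently, by Hassani, Kudekar, Mondelli, and Urbanke~\cite{HKMU}. They prove the nearly optimal bound $N^{-1/2+o(1)}$ by induction along the Plotkin decomposition. Their exponent is much better than ours, but the induction is specific to Reed--Muller codes. We know of no published polynomial bound that follows from double transitivity alone.

Samorodnitsky~\cite{Sam} bounded the weight enumerator of a binary code in terms of its equivocation on the BEC. His inequality was applied to decoding in~\cite{HSS} and generalized in~\cite{AHO}. Comparisons of this type transfer the result of~\cite{KKMPSU} to other settings together with its logarithmic error term. We use such a comparison, and show that for doubly transitive codes its slack is large enough to make the error term polynomially small.

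\subsection{Outline of the Proof}
Starting from the erasure channel, we gradually replace pairs consisting of one erased and one unerased symbol by pairs of half-erased symbols. The capacity stays constant, while a natural upper bound on the equivocation decreases. It decreases at a rate proportional to a quantity $s$ that measures how often the other outputs determine a symbol only partially. Interpolation at constant capacity also appears in~\cite{HKMU}, along a different path.

If the extrinsic information transfer (EXIT) function has slope $\lambda$ in the middle of its transition, an isoperimetric inequality shows that $s$ is at least of order $\min\{1,(\log N)/\lambda\}$, unless $\lambda$ is already polynomially large. This is the form of a diffusion inequality with coefficient $\log N$. Over a deformation of constant length it gains a factor $e^{-c\log N}$. We make this precise with an explicit barrier function.

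Section~\ref{sec:prelim} introduces the channels and their EXIT functions. Section~\ref{sec:threshold} proves the isoperimetric inequality, and Section~\ref{sec:main} proves the main results. Applications and limitations are in Sections~\ref{sec:applications} and~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $\cC$ is a linear code of length $N\ge17$, dimension $K$, and rate $R=K/N\in(0,1)$. We use the following notation.
\begin{itemize}
\item $M=N-1$, $L=\ln M$, and $x_+=\max\{x,0\}$.
\item $p_*=1-R$ and $b=\frac12\min\{R,1-R\}$.
\item For $A\subseteq[N]$, $\kappa(A)$ is the dimension of the subcode supported in $A$.
\item $\cC$ is \emph{doubly transitive} if $\kappa$ is invariant under a doubly transitive group of permutations of $[N]$. This holds if the permutation group, or the monomial automorphism group, of $\cC$ acts doubly transitively.
\item $\ul{x}^{j\to a}$ is the vector $\ul{x}$ with entry $j$ set to $a$, and $\Delta_jf(\ul{x})=f(\ul{x}^{j\to1})-f(\ul{x}^{j\to0})$.
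\end{itemize}
The function $\kappa$ is supermodular, its increments lie in $\{0,1\}$, and $\kappa(A)\ge K-N+|A|$.

\subsection{Partial-Erasure Channels}

\begin{definition}
\label{def:channel}
For $1\le\ell\le Q$, let $\nu_\ell$ be a distribution on $\ell$-element subsets of $\F_Q$ that covers each symbol with probability $\ell/Q$ and each pair with probability $\ell(\ell-1)/(Q(Q-1))$. On input $x$, a \emph{symmetric list channel} draws a size $\ell$ from a fixed distribution and outputs a set drawn from $\nu_\ell$ conditioned on containing $x$. Its \emph{loss} is the random variable $e=\log_Q\ell$, and its \emph{partiality} is
\begin{equation}
\label{eq:theta}
 \theta=2\,\E\min\{e,1-e\}.
\end{equation}
It is a \emph{symmetric partial-erasure channel} if $\theta>0$.
\end{definition}

The case $\theta=0$ is the $Q$-ary erasure channel. Taking $\nu_\ell$ uniform gives the channel of Cohen and Cassuto~\cite{CC}. For the uniform input, the output law given any $x$ has divergence $\E\log_Q(Q/\ell)$ from the average output law. Hence the capacity, in $Q$-ary units, is $\Cp=1-\E e$.

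Let $\ul X$ be a uniform codeword and $\ul Y$ the output of the memoryless channel. The posterior law of $\ul X$ is uniform on
\[
 \cL=\{\ul c\in\cC : c_i\in Y_i\text{ for all }i\}.
\]
We write $P_b$ for the average symbol error probability under symbol-MAP decoding. We set $P_B=\Pr(|\cL|>1)$, which bounds the block-MAP error probability.

\subsection{The Erasure Channel}
Let $A$ contain each coordinate independently with probability $p$. Put $F_0(p)=\E\kappa(A)/N$, so that $h_0=F_0'$ is the average EXIT function. We take the following inequality from Sections III and IV of~\cite{KKMPSU}, where it is derived from~\cite{FK,Tal,Ros}.

\begin{theorem}[\cite{KKMPSU}]
\label{thm:source}
If $\cC$ is doubly transitive, then $h_0'\ge L\,h_0(1-h_0)$ on $(0,1)$.
\end{theorem}

\begin{lemma}
\label{lem:initial}
If $\cC$ is doubly transitive and $x=p-p_*$, then
\[
 F_0(p)\le x_++e^{-L|x|}/L .
\]
\end{lemma}
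\begin{IEEEproof}
See Appendix~\ref{app:initial}.
\end{IEEEproof}

\subsection{List Sizes and EXIT Functions}
Let $Q\ge2$ be any real number. For $\ul e\in[0,1]^N$, let $A$ contain each $i$ independently with probability $t_i=(Q^{e_i}-1)/(Q-1)$, and define
\[
 Z(\ul e)=\E\,Q^{\kappa(A)},\qquad \Phi(\ul e)=\log_QZ(\ul e).
\]
This is the partition function of the random-cluster model on the matroid of the code. If $\cC$ is a code over $\F_Q$, then
\begin{equation}
\label{eq:Z}
 Z(\ul e)=\sum_{\ul c\in\cC}\ \prod_{i\in\supp\ul c}t_i .
\end{equation}
On a symmetric list channel, $t_i$ is the probability that a given wrong symbol appears in a list of size $Q^{e_i}$. Thus $Z(\ul e)=\E[\,|\cL|\mid\ul e\,]$. With entropy in $Q$-ary units, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
 H(\ul X\mid\ul Y)\le\E\,\Phi(\ul e).
\end{equation}

The quantity $u_i=\Delta_i\Phi$ plays the role of the extrinsic entropy of symbol $i$. It does not depend on $e_i$.

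\begin{proposition}
\label{prop:Phi}
The following hold for every real $Q\ge2$.
\begin{enumerate}[a)]
\item $\Phi$ is convex in each coordinate separately.
\item $u_i$ takes values in $[0,1]$. It is nondecreasing and $1$-Lipschitz in each coordinate.
\item $\Phi(\ul e^{\,i\to1/2})-\Phi(\ul e^{\,i\to0})\le\frac12u_i-\frac1{25}u_i(1-u_i)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:Phi}.
\end{IEEEproof}

For $\theta/2\le p\le1-\theta/2$, let $\mu_{p,\theta}$ give the values $0,\frac12,1$ the probabilities
\[
 1-p-\theta/2,\qquad\theta,\qquad p-\theta/2 .
\]
This law has mean $p$ and partiality $\theta$. Let $\cC$ be doubly transitive, and let the entries of $\ul e$ be i.i.d.\ with law $\mu_{p,\theta}$. Define
\begin{align*}
 F(p,\theta)&=\tfrac1N\E\,\Phi, & h&=\E\,u_i,\\
 \lambda&=\textstyle\sum_{j\ne i}\E\,\Delta_ju_i, & s&=\E\,u_i(1-u_i).
\end{align*}
By transitivity these do not depend on $i$. The function $F$ is a polynomial, and $F(p,0)=F_0(p)$. Differentiating the product measure and using Proposition~\ref{prop:Phi}(c), we get
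\begin{equation}
\label{eq:derivatives}
 \partial_pF=h,\qquad\partial_p^2F=\lambda,\qquad\partial_\theta F\le-s/25 .
\end{equation}

\section{Sharp Thresholds for Monotone Functions with a Thin Boundary}
\label{sec:threshold}
A symmetric monotone function whose boundary has small measure must have a large total influence. For Boolean functions on the cube, a bound of this kind with a logarithmic gain was conjectured by Talagrand and proved by Eldan and Gross~\cite{EG}; see also~\cite{EKLM}. We need a version for real-valued functions on a three-point space. The proof follows a known pattern, combining Ledoux's semigroup argument~\cite{Led} with hypercontractivity.

\begin{theorem}
\label{thm:iso}
Let $\mu$ be a law on $\Omega=\{0,\frac12,1\}$ whose atoms are all at least $\alpha>0$, with $\mu(0),\mu(1)\ge b/2$. Let $M\ge16$ and give $\Omega^M$ the product measure. Let $f\colon\Omega^M\to[0,1]$ be nondecreasing, with $\E\Delta_jf=I/M$ for every $j$. Suppose that $S\subseteq\Omega^M$ contains at least one of the three points $\ul x^{j\to a}$, $a\in\Omega$, whenever $\Delta_jf(\ul x)\ne0$. Then
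\[
 \Var f\le I M^{-1/6}+\sqrt{\frac{6\ln(1/\alpha)}{\alpha b\ln M}\,I\Pr(S)} .
\]
\end{theorem}
\begin{IEEEproof}
Let $\E_j$ average over coordinate $j$. Let $P_r$ be the operator that resamples each coordinate independently with probability $1-e^{-r}$. Put $T=\ln(1/\alpha)$.

\emph{Step 1: decay of the variance.}
The general hypercontractivity theorem~\cite[Ch.~10]{OD} states that $\|P_rg\|_2\le\|g\|_{4/3}$ whenever $e^{-r}\le\alpha^{1/4}/\sqrt3$. Since $\alpha\le1/3$, it applies with $r=T$. Also, $|f-\E_jf|\le\Delta_jf\le1$. The Efron--Stein inequality therefore gives
\[
 \Var(P_Tf)\le\sum_j\|P_T(f-\E_jf)\|_2^2\le M(I/M)^{3/2}.
\]
If $\Var f\le I^{3/2}M^{-1/4}$, then $\Var f\le(\Var f)^{2/3}\le IM^{-1/6}$ and we are done. Otherwise $\Var(P_Tf)\le M^{-1/4}\Var f$.

The function $r\mapsto\Var(P_rf)$ is a nonnegative combination of exponentials, so it is log-convex. For $\tau=4T\ln2/\ln M\le T$ it follows that $\Var(P_\tau f)\le\frac12\Var f$. Hence
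\begin{equation}
\label{eq:heat}
 \tfrac12\Var f\le\E[f(f-P_{2\tau}f)]=\int_0^{2\tau}\mathcal E(f,P_rf)\,dr,
\end{equation}
where $\mathcal E(f,g)=\sum_j\E[(f-\E_jf)(g-\E_jg)]$.

\emph{Step 2: a pointwise gradient bound.}
Put $g=P_rf$. Fix $\ul x$, let $\ul x'$ be its resampled version, and set $a_j(y)=\E[f(\ul x')\mid x'_j=y]$. Then
\[
 \Delta_jg(\ul x)=e^{-r}(a_j(1)-a_j(0)).
\]
The variable $x'_j$ takes each of the values $0$ and $1$ with probability at least $(1-e^{-r})b/2$. Thus
\[
 \Var a_j(x'_j)\ge\tfrac b4(1-e^{-r})(a_j(1)-a_j(0))^2 .
\]
The $x'_j$ are independent, so these variances sum to at most $\Var f(\ul x')\le1/4$. Consequently
\begin{equation}
\label{eq:gradient}
 \sum_j(\Delta_jg(\ul x))^2\le\frac{e^{-2r}}{b(1-e^{-r})}\le\frac1{br}.
\end{equation}

\emph{Step 3: restriction to $S$.}
A covariance is at most one quarter of the product of the two ranges. Since $f$ and $g$ are nondecreasing, $\mathcal E(f,g)\le\frac14\sum_j\E[\Delta_jf\,\Delta_jg]$. Neither factor depends on $x_j$, so the hypothesis on $S$ gives
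\[
 \E\big[\mathbf 1_{\{\Delta_jf\ne0\}}(\Delta_jg)^2\big]\le\alpha^{-1}\E\big[\mathbf 1_S(\Delta_jg)^2\big].
\]
We also have $\sum_j\E(\Delta_jf)^2\le I$. By Cauchy--Schwarz and~\eqref{eq:gradient},
\[
 \mathcal E(f,P_rf)\le\frac14\sqrt{\frac{I\Pr(S)}{\alpha br}} .
\]
Substituting in~\eqref{eq:heat} yields $\Var f\le\sqrt{2\tau I\Pr(S)/(\alpha b)}$. Finally, $2\tau\le6T/\ln M$.
\end{IEEEproof}

In our application, half-erasures provide the set $S$. If one coordinate can move $u_i$ from nearly $0$ to nearly $1$, then half-erasing that coordinate leaves $u_i$ near $1/2$.

\begin{proposition}
\label{prop:key}
Let $\cC$ be doubly transitive. Fix $0<\theta_0\le b$ and put
\begin{equation}
\label{eq:beta}
 \beta=\frac{b\,\theta_0\,L}{600\ln(2/\theta_0)} .
\end{equation}
If $|p-p_*|\le b$ and $\theta_0/2\le\theta\le\theta_0$, then
\begin{equation}
\label{eq:key}
 h(1-h)\le2s+\sqrt{s\lambda/\beta}+3\lambda M^{-1/6}.
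\end{equation}
\end{proposition}
\begin{IEEEproof}
The law $\mu_{p,\theta}$ satisfies the hypotheses of Theorem~\ref{thm:iso} with $\alpha=\theta_0/2$. Regard $u=u_i$ as a function of the other $M$ coordinates. Let $f$ be $(8u-1)/6$ truncated to $[0,1]$, and let $S=\{1/8<u<7/8\}$. The function $f$ is nondecreasing. Its influences are equal by double transitivity, and $I\le4\lambda/3$.

Suppose that $\Delta_jf(\ul x)\ne0$ and that neither $\ul x^{j\to0}$ nor $\ul x^{j\to1}$ lies in $S$. Then $u(\ul x^{j\to0})\le1/8$ and $u(\ul x^{j\to1})\ge7/8$. Proposition~\ref{prop:Phi}(b) gives $u(\ul x^{j\to1/2})\in[3/8,5/8]$. Thus $S$ has the required property.

We have $\Pr(S)\le64s/7$ and, pointwise, $(f-u)^2\le u(1-u)/7$. Therefore
\[
 h(1-h)=s+\Var u\le\tfrac97s+2\Var f .
\]
Theorem~\ref{thm:iso} now gives~\eqref{eq:key}, because $4\cdot6\cdot\frac43\cdot\frac{64}7<300$.
\end{IEEEproof}

\section{Main Results}
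\label{sec:main}
For $\theta>0$, define
\begin{equation}
\label{eq:delta}
 \delta(R,\theta)=\frac{b\,\theta_0^2}{5\cdot10^6\,\ln(2/\theta_0)},\qquad\theta_0=\min\{\theta,b\}.
\end{equation}
This is nondecreasing in $\theta$ and does not depend on $Q$. We have not optimized the constant.

\begin{theorem}
\label{thm:master}
Let $\cC$ be a doubly transitive linear code of length $N\ge17$ and rate $R\in(0,1)$, and let $Q\ge2$ be real. Let $e_1,\dots,e_N$ be i.i.d.\ in $[0,1]$, with mean $p$ and with partiality $\theta>0$ as in~\eqref{eq:theta}. Then
\[
 \E\,\Phi(\ul e)\le N(p-1+R)_++N^{1-\delta(R,\theta)} .
\]
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: reduction.}
Round each $e_i$ randomly to the neighboring points of $\{0,\frac12,1\}$, preserving its conditional mean. The rounded law is $\mu_{p,\theta}$. By Proposition~\ref{prop:Phi}(a), by~\eqref{eq:derivatives}, and since $0\le h\le1$,
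\[
 \tfrac1N\E\Phi\le F(p,\theta)\le F(p,\theta_0)\le(p-p_*)_++F(p_*,\theta_0).
\]
It remains to bound $F(p_*,\theta_0)$. From now on $\theta$ is a variable in $[\theta_0/2,\theta_0]$, and $x=p-p_*$ ranges over $[-b,b]$. Take $\beta$ from~\eqref{eq:beta}, and note that $\beta\le L/1000$.

\emph{Step 2: the barrier.}
For $0\le m\le1$, set
\[
 B_m(x)=\frac x2+\frac1{2\beta}\arcosh(\cosh\beta x+m).
\]
Then $B_0(x)=x_+$. For $m>0$, write $c=\cosh\beta x$, $U=c+m$, and $V=\sqrt{U^2-1}$. Differentiation gives
\begin{align}
 B_m'(1-B_m')&=\frac{m(U+c)}{4V^2}\ge\frac{mU}{4V^2},\label{eq:B1}\\
 B_m''&=\frac{\beta m(cU+1)}{2V^3}\le\frac{\beta mU^2}{V^3},\label{eq:B2}\\
 \partial_mB_m&=\frac1{2\beta V}.\label{eq:B3}
\end{align}
Since $V\le2e^{\beta|x|}$, integrating~\eqref{eq:B3} shows that
\begin{equation}
\label{eq:B4}
 B_m(x)\ge x_++m\,e^{-\beta|x|}/(4\beta).
\end{equation}
Choose
\[
 m(\theta)=\exp\big(-\beta(\theta-\theta_0/2)/2000\big).
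\]
We claim that, on the whole rectangle,
\begin{equation}
\label{eq:claim}
 F(p_*+x,\theta)<B_{m(\theta)}(x).
\end{equation}

\emph{Step 3: initial and boundary values.}
By~\eqref{eq:derivatives} and Lemma~\ref{lem:initial}, the left side of~\eqref{eq:claim} is at most $x_++e^{-L|x|}/L$. Thus~\eqref{eq:B4} proves the claim at $\theta=\theta_0/2$, where $m=1$. It also proves the claim at $x=\pm b$, because $m(\theta)\ge e^{-\beta b}$ and $4\beta<L$.

\emph{Step 4: no first contact.}
Suppose that~\eqref{eq:claim} fails, and take the least $\theta$ at which it does. Then $\theta>\theta_0/2$, and $F-B_{m(\theta)}$ attains its maximum value $0$ at some $x\in(-b,b)$. At this point,
\[
 h=B_m',\qquad\lambda\le B_m'',\qquad\partial_\theta F\ge-\frac m{4000V},
\]
where the last bound is the $\theta$-derivative of the barrier. By~\eqref{eq:derivatives}, $s\le m/(160V)$.

Put $g=mU/(4V^2)$, so that $h(1-h)\ge g$ by~\eqref{eq:B1}. Using $V\le U$ and~\eqref{eq:B2}, we bound the three terms in~\eqref{eq:key}:
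\begin{gather*}
 2s\le\frac g{20},\qquad\sqrt{s\lambda/\beta}\le\frac{4g}{\sqrt{160}}<\frac g3,\\
 3\lambda M^{-1/6}\le12\beta\,\frac UV\,M^{-1/6}g\le\frac{17L\,e^{-L/7}}{1000}\,g\le\frac g{20}.
\end{gather*}
The second line uses $U/V\le\sqrt{2/m}$ and $m\ge e^{-\beta}\ge M^{-1/1000}$. The three terms sum to less than $g$. This contradicts Proposition~\ref{prop:key} and proves~\eqref{eq:claim}.

\emph{Step 5: evaluation.}
Take $x=0$ and $m=m(\theta_0)$. Since $\arcosh(1+m)\le\sqrt{2m}$, we get $F(p_*,\theta_0)\le\sqrt m$ when $\beta\ge1$. When $\beta<1$, the same bound holds because $F(p_*,\theta_0)\le1/L<1/2<\sqrt m$. Finally, $L\ge0.96\ln N$, and so
\[
 \sqrt m=e^{-\beta\theta_0/8000}\le N^{-\delta(R,\theta_0)}.
\]
\end{IEEEproof}

We now pass from equivocation to error probability.

\begin{theorem}
\label{thm:decoding}
Let $\cC$ be a doubly transitive linear code over $\F_Q$ of length $N\ge17$ and rate $R\in(0,1)$. On a symmetric partial-erasure channel with capacity $\Cp$ and partiality $\theta$,
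\begin{equation}
\label{eq:equivocation}
 H(\ul X\mid\ul Y)\le N(R-\Cp)_++N^{1-\delta(R,\theta)}.
\end{equation}
If $R\le\Cp-\varepsilon$ with $0<\varepsilon\le1/2$, then, with $\delta=\delta(R,\theta/2)$,
\begin{equation}
\label{eq:errors}
 P_b\le\frac{\ln Q}{R\,\varepsilon}\,N^{-\delta},\qquad
 P_B\le\frac{2\ln Q}{R\,\varepsilon}\cdot\frac{N^{1-\delta}}{\dmin}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first bound follows from~\eqref{eq:jensen} and Theorem~\ref{thm:master}.

Consider one channel use with input law $\pi$. An output set has the same likelihood under all its members. Hence the mutual information in nats is
\[
 \E[-\ln\pi(Y)]\ge1-\E\pi(Y)=(1-\E t)(1-\|\pi\|_2^2),
\]
where $t=(Q^e-1)/(Q-1)\le e$. This is at least $\Cp(1-\|\pi\|_2^2)$.

Let $\pi_i$ be the law of $X_i$ given $\ul Y$, and put $G_i=\E[1-\|\pi_i\|_2^2]$. Erase each output independently with probability $\varepsilon$. The resulting channel is a symmetric list channel with capacity at least $R$ and partiality at least $\theta/2$. By~\eqref{eq:equivocation}, its equivocation is at most $N^{1-\delta}\ln Q$ nats.

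Now condition on the set of newly erased positions and restore their outputs one at a time. Restoring output $i$ lowers the equivocation by at least $\Cp G_i$ nats. Indeed, $1-\|\pi\|_2^2$ is concave, so conditioning on fewer outputs can only increase its mean. It follows that
\begin{equation}
\label{eq:G}
 \varepsilon\,\Cp\sum_iG_i\le N^{1-\delta}\ln Q .
\end{equation}
Since $\max_x\pi_i(x)\ge\|\pi_i\|_2^2$, we have $P_b\le\frac1N\sum_iG_i$. Moreover, $\sum_i(1-\|\pi_i\|_2^2)$ is the mean distance between two independent uniform elements of $\cL$. It is at least $\dmin/2$ when $|\cL|>1$. Thus $P_B\le(2/\dmin)\sum_iG_i$, and~\eqref{eq:errors} follows.
\end{IEEEproof}

To obtain the theorem in the introduction, let $2\gamma$ be the minimum of $\delta(R,\theta/2)$ over $R\in[\Cp/2,\Cp]$, and take $\varepsilon=N^{-\gamma}$ for large $N$.

\section{Applications}
\label{sec:applications}

\subsection{BCH and Quadratic-Residue Codes}
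Affine-invariant codes and extended quadratic-residue codes are doubly transitive~\cite{HP}, so Theorem~\ref{thm:decoding} applies to them. An extended primitive narrow-sense BCH code over $\F_Q$ is affine-invariant. With $v$ consecutive designed zeros, it has redundancy at most $1+v\log_QN$ and distance greater than $v$. At constant rate this gives $\dmin=\Omega(N/\log N)$.

\begin{corollary}
Fix a symmetric partial-erasure channel on $\F_Q$. There is a $\gamma>0$ such that extended primitive narrow-sense BCH codes with $\Cp/2\le R\le\Cp-N^{-\gamma}$ satisfy $P_B=O(N^{-\gamma}\log N)$.
\end{corollary}

\subsection{Interleaved Codes and Binary Images}
Interleaving $k$ codewords of a code over $\F_q$ gives the code $\cC\otimes\F_{q^k}$, which has the same function $\kappa$. Suppose that each packet $x\in\F_q^k$ is received as $(H,Hx)$, where $H$ is a random matrix whose kernel is uniform given its dimension. This is equivalent to a symmetric list channel. Its partiality is positive if the rank of $H$ can lie strictly between $0$ and $k$. Theorem~\ref{thm:decoding} thus applies to every doubly transitive binary code on such a link, already for $k=2$.

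The randomness can also be placed in the code, as in Thommesen's concatenated codes~\cite{Tho}. Let $\cC$ be linear over $\F_{2^k}$ and let $\ul a\in(\F_{2^k}^*)^N$. Define the \emph{binary image} $\cC_{\ul a}$ by expanding each $a_ic_i$ in a fixed binary basis.

\begin{corollary}
Fix $k\ge2$ and $R\in(0,1)$. There is a $\gamma=\gamma(R)>0$ with the following property. If $\cC$ is a doubly transitive linear code of rate $R$ over $\F_{2^k}$, then for all but an $O(N^{-\gamma})$ fraction of the vectors $\ul a$, the code $\cC_{\ul a}$ has bit-MAP erasure probability at most $N^{-\gamma}$ on the $\mathrm{BEC}(1-R-N^{-\gamma})$.
\end{corollary}
\begin{IEEEproof}
Choose $\ul a$ uniformly. On the $\mathrm{BEC}(p)$, the candidates for $X_i$ form the set $X_i+a_i^{-1}W_i$, where $W_i$ is spanned by the basis vectors of the erased bits. This is a symmetric list channel in which $ke$ is binomial with parameters $k$ and $p$. Its capacity is $1-p$, and
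\[
 \theta\ge2\,\E\,e(1-e)\ge p(1-p).
\]
Take $\gamma=\frac13\delta(R,R(1-R)/4)$ and $\varepsilon=N^{-\gamma}$. For large $N$ we have $\theta\ge R(1-R)/2$. If some bit of symbol $i$ is unrecoverable, then $1-\|\pi_i\|_2^2\ge1/2$. By~\eqref{eq:G}, the bit erasure probability averaged over $\ul a$ is $O(N^{-2\gamma})$. Markov's inequality completes the proof.
\end{IEEEproof}

\subsection{Weight Enumerators}
Theorem~\ref{thm:master} does not require $Q^{e_i}$ to be an integer. Taking every $e_i$ equal to $1-R$ in~\eqref{eq:Z} gives a statement about every finite field, including $\F_2$.

\begin{corollary}
Let $A_w$ be the weight distribution of a doubly transitive linear code over $\F_Q$ with $N\ge17$ and rate $R\in(0,1)$. Then
\[
 \sum_wA_w\left(\frac{Q^{1-R}-1}{Q-1}\right)^{w}\le Q^{N^{1-\delta(R,b)}} .
\]
\end{corollary}

For binary codes, the bound in~\cite{Sam,HSS} is $A_w\le2^{o(N)}(2^{1-R}-1)^{-w}$. The corollary gives a power saving in the exponent of the first factor.

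\subsection{Packing Independent Sets}
The uniformity in $Q$ has a combinatorial consequence. Call a set of coordinates independent if the corresponding columns of a generator matrix are linearly independent.

\begin{corollary}
Let $\cC$ be a doubly transitive linear code with $N\ge17$ and rate $R>0$, and let $j\ge2$ be an integer with $jR\le1$. Keep each coordinate independently with probability $jR$. The largest total size of $j$ disjoint independent sets of kept coordinates has expectation at least $jK-jN^{1-\delta(R,b)}$.
\end{corollary}
\begin{IEEEproof}
Put $e_i=1-1/j$ if $i$ is kept and $e_i=1$ otherwise. The mean is $1-R$ and the partiality is $2R\ge b$. By the matroid union theorem~\cite{Oxl}, the largest total size is
\[
 jK-j\max_A\Big(\kappa(A)-\sum_{i\in A}(1-e_i)\Big).
\]
For each $A$ we have $Z\ge Q^{\kappa(A)}\prod_{i\in A}t_i$, and $\log_Qt_i\to e_i-1$ as $Q\to\infty$. Apply Theorem~\ref{thm:master} and let $Q\to\infty$.
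\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

\subsection{The Plain Erasure Channel}
We do not obtain a polynomial gap when $\theta=0$. In particular, nothing here improves~\cite{KKMPSU} for a single binary code on the BEC. The erasure channel is the starting point of our deformation, so it receives none of the gain.

Theorem~\ref{thm:decoding} does apply arbitrarily close to that point. For example, if the partiality is $\theta=(\ln N)^{-1/3}$, then at fixed rate and alphabet it gives a gap
\[
 \exp\big(-\Omega((\ln N)^{1/3}/\ln\ln N)\big),
\]
which is smaller than every power of $1/\log N$.

\subsection{The Exponent}
Since $\kappa(A)\ge(K-N+|A|)_+$, we have $\Phi(\ul e)\ge(\sum_ie_i-N+K)_+$. If the loss is not constant, the central limit theorem shows that Theorem~\ref{thm:master} cannot hold with an exponent above $1/2$. The exponent~\eqref{eq:delta} is far below this and gives no useful estimate at practical lengths. We do not know whether $1/2$ is attainable for every doubly transitive code and every symmetric partial-erasure channel.

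\subsection{Channels with Errors}
The proof needs $t_i\le1$, which is what makes $u_i$ monotone. On a channel such as the $Q$-ary symmetric channel, a wrong symbol can be more likely than the transmitted one. The corresponding weight in~\eqref{eq:Z} then exceeds one, and the proof of Proposition~\ref{prop:Phi}(b) fails.

\section{Conclusion}
On symmetric partial-erasure channels, double transitivity of a constant-rate linear code forces a polynomially small gap to capacity under symbol-MAP decoding. The sharp threshold input is still only logarithmic in $N$. The improvement comes from applying it at every point of a path of channels with equal capacity, where it acts as a rate of exponential decay.

\appendices
\section{Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:initial}}
\label{app:initial}
Let $D(p)=F_0(p)-L^{-1}\ln(1+e^{Lx})$. The derivative $D'$ has the sign of $\ln\frac{h_0}{1-h_0}-Lx$, which is nondecreasing by Theorem~\ref{thm:source}. Hence $D$ attains its maximum at $p=0$ or $p=1$. It is negative at both, because $F_0(0)=0$ and $F_0(1)=R=1-p_*$. The lemma follows from $\ln(1+e^{Lx})\le Lx_++e^{-L|x|}$.

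\subsection{Proof of Proposition~\ref{prop:Phi}}
\label{app:Phi}
Let $\rho$ be the law on subsets $A\subseteq[N]\setminus\{i\}$ proportional to
\[
 Q^{\kappa(A)}\prod_{j\in A}t_j\prod_{j\notin A\cup\{i\}}(1-t_j).
\]
Then $Q^{u_i}=\E_\rho\,Q^{\kappa(A\cup\{i\})-\kappa(A)}$, so $0\le u_i\le1$.

Suppose first that all $t_j\in(0,1)$. By supermodularity, the integrand is nondecreasing in $A$, and $\rho$ satisfies the lattice condition $\rho(A\cup A')\rho(A\cap A')\ge\rho(A)\rho(A')$. The FKG inequality~\cite{FKG} says that nondecreasing functions have nonnegative covariance under such a law. The derivative of $Q^{u_i}$ with respect to $\ln\frac{t_j}{1-t_j}$ is the covariance of the integrand with $\mathbf 1_{\{j\in A\}}$. Thus $u_i$ is nondecreasing in $e_j$. The boundary cases follow by continuity.

Since $Z$ is affine in $t_i$, we have $\Phi(\ul e)-\Phi(\ul e^{\,i\to0})=\varphi(e_i,u_i)$, where
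\[
 \varphi(e,u)=\log_Q\big(1-w+wQ^e\big),\qquad w=\frac{Q^u-1}{Q-1}\in[0,1].
\]
This function is convex in $e$, which proves (a). Its slope in $e$ lies in $[0,1]$. Therefore $u_i$ is the difference of two functions whose slopes in $e_j$ lie in $[0,1]$, and so it is $1$-Lipschitz. This completes (b).

For (c), put $y=\ln Q$. A direct calculation gives
\[
 \frac u2-\varphi\big(\tfrac12,u\big)=\frac1y\ln\frac{\cosh(y/4)}{\cosh(y(1-2u)/4)} .
\]
The right side is concave in $u$ and vanishes at $u=0$ and $u=1$. At $u=1/2$ it equals $y^{-1}\ln\cosh(y/4)$. This value increases with $y$ and exceeds $1/50$ at $y=\ln2$. Hence the right side is at least $\min\{u,1-u\}/25\ge u(1-u)/25$.

\end{document}
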